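\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}_n}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tPi}{\widetilde{\Pi}}

\title{The sample complexity of remaining useful life prediction from complete degradation trajectories is sublinear in the pseudo-dimension}
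\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictors of remaining useful life (RUL) are trained on a small number of units observed until failure. For degradation with additive Wiener noise, Le and Nguyen bound the number of trajectories needed for uniform accuracy $\varepsilon$ by $O(B^4p/\varepsilon^2)$ up to logarithms, where $p$ is the pseudo-dimension and $B$ is the RUL cap. We show that the true dependence on $p$ in this model is polynomially smaller, and we determine it. First, with $d$ sensors the uniform deviation of the mean squared error is $O(B^2\sqrt{(p_*+\log(1/\delta))/n})$ with probability $1-\delta$. Here $p_*=\min\{p,(Kp)^{d/(d+2)}\}$, and $K$ is an explicit function of the noise level and the range of lifetimes. For a scalar health indicator the data requirement therefore grows like $p^{1/3}$. The constant is absolute, and the predictors need no smoothness. Second, a lower bound matches the resulting sample complexity in all parameters, up to a factor $O(d^2)$. Third, under a Bernstein-type condition, empirical risk minimization has excess risk of order $p_*/n$ up to logarithms, in place of $p/n$. The upper bounds follow from an inequality that compares $n$ noisy trajectories with a much larger independent sample.
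\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor of remaining useful life (RUL) is fitted to complete degradation trajectories (CDTs), and each trajectory costs one unit run to failure. Once a unit is on the test bench, further sensor readings cost almost nothing. This raises a basic question for test planning: \emph{how much more is a whole trajectory worth than one reading from it?}

Le and Nguyen~\cite{le2026} study a fleet whose sensor signals are degradation curves perturbed by Wiener noise. Their main result~\cite[Theorem~1]{le2026} concerns a class $\cH$ of predictors with values in $[0,B]$ and pseudo-dimension $p$. It states that, with probability at least $1-\delta$ over $n$ trajectories, the population and empirical risks satisfy
\begin{equation}
\label{eq:old}
\sup_{h\in\cH}|\cR(h)-\hR(h)|\le B^2\sqrt{\frac{2p\log(2en/p)+2\log(4/\delta)}{n}}.
\end{equation}
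Classical chaining removes the factor $\log(2en/p)$ and gives the order $B^2\sqrt{(p+\log(1/\delta))/n}$. To our knowledge this is the best bound available from existing theory. It is also what one obtains from a single random reading per unit, so it assigns no value to the rest of the trajectory.

We address three questions:
\begin{enumerate}
\item \emph{Model complexity:} Must the number of CDTs grow linearly with $p$?
\item \emph{Optimality:} What is the exact dependence on $p$, on the noise level and on the spread of lifetimes?
\item \emph{Fast rates:} Can the excess risk be of smaller order than $p/n$?
\end{enumerate}

The answers are governed by one quantity. For $d$ sensors, noise level $\sigma$ and lifetimes in $[T_{\min},T_{\max}]$, define the \emph{effective dimension}
\begin{equation}
\label{eq:pstar}
p_*=\min\bigl\{p,\ (Kp)^{d/(d+2)}\bigr\},\qquad
K=\max\Bigl\{\frac{1}{\sigma^2T_{\min}},\ J^{2/d}\Bigr\},\qquad
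J=1+\Bigl\lfloor\log_2\frac{T_{\max}}{T_{\min}}\Bigr\rfloor .
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item A generalization bound in which $p_*$ replaces $p\log(2en/p)$, with an absolute constant (Theorem~\ref{thm:main}). Its order is never worse than that of the chaining bound, and it is polynomially better once $p\gg K^{d/2}$.
\item A comparison between $2m$ readings from each of $n$ units and $2nm$ independent readings, valid for arbitrary bounded function classes (Proposition~\ref{prop:compare}).
\item A lower bound showing that, for each fixed $d$, the worst-case sample complexity has exact order $B^4(p_*+\log(1/\delta))/\varepsilon^2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}).
\item An excess risk bound of order $p_*\log^2(3dn)/n$ for empirical risk minimization, which covers convex classes and well-specified classes (Theorem~\ref{thm:fast}).
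\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:results} states and proves the results. Section~\ref{sec:numerical} illustrates the exponents, Section~\ref{sec:discussion} discusses consequences and limitations, and Section~\ref{sec:conclusion} concludes. Two calculations are placed in the appendices.

\section{Related Work}
\label{sec:related}

\subsection{Sample Size for Prognostics}

The closest work is~\cite{le2026}, from which we take the model, the loss and the definition of sample complexity. That analysis reduces each trajectory to one bounded loss and uses only independence across units. It therefore does not use the law of the noise. The same paper presents $p/n$ as the optimal fast rate~\cite[Theorems~5 and~6]{le2026}. We use the noise within each trajectory, and this changes the power of $p$ in both rates. Our proofs do not rely on the results of~\cite{le2026}.

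\subsection{Statistical Learning Theory}

For independent observations, Dudley's entropy integral and the covering bounds for Vapnik--Chervonenkis (VC) classes give the rate $\sqrt{p/n}$~\cite{dudley1978,haussler1995,vdvw1996}. Alon, Hanneke, Moran and Waknine~\cite{alon2026} recently obtained optimal rates in terms of the fat-shattering dimension. For dependent observations, the standard method splits a mixing sequence into alternating, nearly independent blocks~\cite{yu1994,kuznetsov2017}. We borrow the alternation. Mixing is unavailable here, because a unit keeps its parameters for life and our blocks are so short that neighbouring readings are almost equal.

\subsection{Continuously Observed Processes}

It is known that irregular paths can improve estimation. Castellana and Leadbetter~\cite{castellana1986} obtained parametric rates for density estimation in continuous time. Van der Vaart and van Zanten~\cite{vdvvz2005} used local time to show that empirical processes of scalar diffusions are more regular than those of independent samples. Dalalyan and Rei\ss~\cite{dalalyan2007} and Rohde and Strauch~\cite{rohde2010} found related gains for multivariate ergodic diffusions, which diminish as the dimension grows. These works concern one long stationary path. They do not determine how the error depends on the combinatorial dimension of the class.

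\subsection{Poisson Comparison}

Our comparison inequality uses the Poissonization argument of Le Cam~\cite{lecam1970}. Controlling a dependent sequence through the sum of its conditional densities is the idea behind the soft local times of Popov and Teixeira~\cite{popov2015}. Haghtalab, Roughgarden and Shetty~\cite{haghtalab2021} compare adaptively chosen points having bounded conditional densities with a larger independent sample. In our setting the conditional density of a single unit is sharply peaked, and it becomes flat only after summation over the fleet.

\section{Problem Formulation}
\label{sec:formulation}

Throughout, $C$ and $c$ denote positive absolute constants whose values may change between occurrences. For a measure $\mu$ we write $\mu f=\int f\,d\mu$.

\subsection{Degradation Model and CDT Data}

Unit $i\in\{1,\dots,n\}$ has parameters $\theta_i$, failure time $T_i$ and sensor signal
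\begin{equation}
\label{eq:model}
X_i(t)=D(t/T_i;\theta_i)+\sigma W_i(t)\in\R^d,\qquad 0\le t\le T_i,
\end{equation}
where $W_i$ is a standard $d$-dimensional Wiener process. The target is the capped RUL $R_i(t)=\min\{T_i-t,B\}$. The data are the pairs $(X_i(\cdot),T_i)$. We drop the index $i$ for a generic unit.

\subsection{Hypothesis Class and Loss Function}

Let $\cH$ be a class of Borel functions $h:\R^d\times\R_+\to[0,B]$. To avoid measurability questions we take all classes to be countable. By dominated convergence, the results extend to classes whose members are pointwise limits of sequences from a fixed countable subclass. Set
\[
\ell_i(h)=\frac1{T_i}\int_0^{T_i}\bigl(h(X_i(t),t)-R_i(t)\bigr)^2dt,\qquad
\hR(h)=\frac1n\sum_{i=1}^n\ell_i(h),\qquad \cR(h)=\E\,\ell_1(h).
\]

\begin{definition}[Sample Complexity]
Let $\Delta_n(\cH)=\sup_{h\in\cH}|\cR(h)-\hR(h)|$. The sample complexity $n^*(\varepsilon,\delta,\cH)$ is the least $n$ such that $\Prob(\Delta_n(\cH)\le\varepsilon)\ge1-\delta$.
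\end{definition}

\subsection{Complexity Measures}
\label{sec:facts}

The pseudo-dimension $\Pdim(\cH)$ is the VC dimension of the subgraphs $\{(x,t,y):y<h(x,t)\}$, $h\in\cH$. The symbol $p$ always denotes a positive integer. For a class $\cF$ and a law $P$, the Rademacher complexity is
\[
\Rad_N(\cF;P)=\E\sup_{f\in\cF}\Bigl|\frac1N\sum_{l=1}^N\xi_lf(Z_l)\Bigr|,
\]
where the points $Z_l\sim P$ and the uniform signs $\xi_l$ are all independent. We write $\Rad_N(\cF)=\sup_P\Rad_N(\cF;P)$. We use four standard facts about independent samples.

\begin{enumerate}
\item[(F1)] If a class takes values in $[0,B]$ and has pseudo-dimension at most $p$, its $L^2(Q)$ covering number at radius $\eta B$ is at most $(C/\eta)^{Cp}$, for every law $Q$ and $0<\eta<1$. Its Rademacher complexity is at most $CB\sqrt{p/N}$~\cite[Theorem~2.6.7 and Corollary~2.2.8]{vdvw1996}.
\item[(F2)] Applying at each sample point an $L$-Lipschitz map that fixes $0$ multiplies the Rademacher complexity by at most $2L$~\cite[Theorem~4.12]{ledoux1991}.
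\item[(F3)] Suppose that $|f|\le M$ and $Pf^2\le r^2$ on $\cF$, where $0<r\le M$. Suppose also that the covering numbers at radius $\eta M$ obey the bound in (F1). Then~\cite[Proposition~2.1]{gine2001}
\[
\Rad_N(\cF;P)\le C\Bigl(r\sqrt{\frac{p\log(eM/r)}{N}}+\frac{Mp\log(eM/r)}{N}\Bigr).
\]
\item[(F4)] Suppose that $|f|\le M$ and $Pf^2\le v$ on $\cF$. Let $S=\sup_f|P_nf-Pf|$, where $P_n$ is the empirical measure of $n$ independent draws from $P$. Then $S\le2\E S+C(\sqrt{vx/n}+Mx/n)$ with probability at least $1-e^{-x}$~\cite{bousquet2002}.
\end{enumerate}

\subsection{Standing Assumptions}

\begin{assumption}[Bounded Degradation]
\label{ass:bounded}
The lifetimes satisfy $0<T_{\min}\le T_i\le T_{\max}$, the noise level satisfies $\sigma>0$, and $D$ is a measurable function with values in $[0,1]^d$.
\end{assumption}

\begin{assumption}[Fleet Sampling]
\label{ass:fleet}
The pairs $(\theta_i,T_i)$ are independent and identically distributed (i.i.d.). The processes $W_i$ are independent of one another and of these pairs.
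\end{assumption}

\begin{remark}[Relation to the Original Model]
In~\cite{le2026} failure is determined by the noise-free curve, so Assumption~\ref{ass:fleet} holds. The exponential, power-law and stretched-exponential curves used there take values in $[0,1]$. More generally, an $L_D$-Lipschitz curve from $0$ to $1$ stays in $[(1-L_D)/2,(1+L_D)/2]$. After an affine change of sensor units, such curves satisfy Assumption~\ref{ass:bounded} with $\sigma/L_D$ in place of $\sigma$. We make no other use of Lipschitz continuity.
\end{remark}

\begin{remark}[Meaning of $d$]
\label{rem:d}
The integer $d$ counts independent noise sources. Suppose that many sensors record a fixed measurable function of one scalar indicator $X(t)$ and of $t$. Composing with that function does not increase the pseudo-dimension, so the upper bounds below apply with $d=1$.
\end{remark}

\subsection{Snapshot Representation}
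\label{sec:snap}

We now express the risks through finitely many random readings. The construction serves only the analysis. It also replaces the label by a random mark with three possible values. This step is needed because the true label is determined by any earlier label of the same unit below the cap.

Fix an integer $m\ge1$ and put $N=2nm$. For $0\le k<J$ let $\bar T_k=2^{k+1}T_{\min}$. Let $k_i=\lfloor\log_2(T_i/T_{\min})\rfloor$, so that $T_i<\bar T_{k_i}\le2T_i$. For $t>T_i$ set $X_i(t)=D(1;\theta_i)+\sigma W_i(t)$ and $R_i(t)=0$.

For $1\le j\le2m$, draw $U_{ij}$ independently and uniformly from $I_j=(\frac{j-1}{2m},\frac j{2m}]$. Set
\[
t_{ij}=U_{ij}\bar T_{k_i},\qquad w_{ij}=\frac{\bar T_{k_i}}{2T_i}\,\ind\{t_{ij}\le T_i\}\in[0,1].
\]
Using fresh randomness for each pair $(i,j)$, draw a mark $Y_{ij}$ that equals $B$, $0$ or a dummy symbol $\partial$, with respective probabilities
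\[
w_{ij}R_i(t_{ij})/B,\qquad w_{ij}\bigl(1-R_i(t_{ij})/B\bigr),\qquad 1-w_{ij}.
\]
The \emph{snapshots} are $Z_{ij}=(k_i,U_{ij},X_i(t_{ij}),Y_{ij})$. Let $P_j$ be the law of $Z_{1j}$, and put
\[
P=\frac1{2m}\sum_{j=1}^{2m}P_j,\qquad \hat P=\frac1N\sum_{i,j}\delta_{Z_{ij}} .
\]
For $h\in\cH$ define $f_h(k,u,x,\partial)=0$ and
\[
f_h(k,u,x,y)=h(x,u\bar T_k)^2-2y\,h(x,u\bar T_k),\qquad y\in\{0,B\}.
\]
Then $|f_h|\le B^2$ and $|f_h-f_{h'}|\le B^2$. At each snapshot, $f_h$ is a $2B$-Lipschitz function of the prediction and vanishes when the prediction is $0$.

Averaging $f_h(Z_{ij})$ over the mark gives $w_{ij}(h^2-2R_ih)$, evaluated at time $t_{ij}$. Averaging further over $U_{ij}$ and $j$ gives $\frac12(\ell_i(h)-b_i)$, where $b_i=T_i^{-1}\int_0^{T_i}R_i(t)^2dt\in[0,B^2]$. Hence
\begin{equation}
\label{eq:repr}
\hR(h)-\cR(h)=2\,\E\bigl[(\hat P-P)f_h\bigm|(\theta_i,T_i,W_i)_{i\le n}\bigr]+\frac1n\sum_{i=1}^n(b_i-\E b_i).
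\end{equation}
The same averaging gives
\begin{equation}
\label{eq:l2}
P(f_h-f_{h'})^2\le2B^2\|h-h'\|^2,\qquad\text{where}\quad\|g\|^2=\E\,\frac1T\int_0^Tg(X(t),t)^2dt .
\end{equation}

\section{Main Theoretical Results}
\label{sec:results}

\subsection{Sublinear Sample Complexity}

The exponent in~\eqref{eq:pstar} comes from a balance of two errors. Over a fraction $1/m$ of a lifetime, the noise blurs the state of a unit across one of roughly $(Km)^{d/2}$ regions of sensor space. The fleet estimates the masses of these regions with total error $\sqrt{(Km)^{d/2}/n}$. Within the regions, the readings behave like $nm$ independent points and give the error $\sqrt{p/(nm)}$. The two errors agree when $p/m=(Kp)^{d/(d+2)}$.

\begin{theorem}[Sublinear Sample Complexity]
\label{thm:main}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:fleet} hold and let $\Pdim(\cH)\le p$. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
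\begin{equation}
\label{eq:main}
\sup_{h\in\cH}|\cR(h)-\hR(h)|\le CB^2\sqrt{\frac{\min\{p,(Kp)^{d/(d+2)}\}}{n}}+B^2\sqrt{\frac{\log(1/\delta)}{2n}},
\end{equation}
where $C$ is an absolute constant. Moreover, for every class $\cH$, of finite or infinite pseudo-dimension, and every integer $m\ge1$,
\begin{equation}
\label{eq:general}
\E\Delta_n(\cH)\le128B\,\Rad_{2nm}(\cH)+\frac{B^2}{\sqrt n}\Bigl(1+18\,(12Km)^{d/4}\,\ind\{m>1\}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1 (Reduction to snapshots).} Let $\cF=\{f_h:h\in\cH\}$. By~\eqref{eq:repr}, Jensen's inequality and $b_i\in[0,B^2]$,
\[
\E\Delta_n(\cH)\le2\,\E\sup_{f\in\cF}|(\hat P-P)f|+B^2/\sqrt n .
\]

\emph{Step 2 (Comparison with an independent sample).} Apply Proposition~\ref{prop:compare}(i)--(ii), proved in Section~\ref{sec:compare}, with $M=B^2$. It bounds the expected supremum by
\[
16\,\Rad_N(\cF;P)+9B^2(12Km)^{d/4}\,\ind\{m>1\}/\sqrt n .
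\]
By (F2), $\Rad_N(\cF;P)\le4B\,\Rad_N(\cH)$. This proves~\eqref{eq:general}.

\emph{Step 3 (Choice of $m$).} By (F1), the first term in~\eqref{eq:general} is at most $CB^2\sqrt{p/(nm)}$. If $p<24p_*$, take $m=1$. Otherwise $p_*=(Kp)^{d/(d+2)}$, and we take $m=\lfloor p/(12p_*)\rfloor$. Then
\[
p/m\le24p_*,\qquad 12Km\le Kp/p_*=p_*^{2/d}.
\]
Since $p_*\ge1$, both cases give $\E\Delta_n(\cH)\le CB^2\sqrt{p_*/n}$.

\emph{Step 4 (Concentration).} Replacing one unit changes $\Delta_n(\cH)$ by at most $B^2/n$. McDiarmid's inequality now gives~\eqref{eq:main}.
\end{proof}

\begin{remark}[Neural Networks]
A piecewise-linear network with $\mathsf W$ weights and $\mathsf L$ layers, clipped to $[0,B]$, has $p=O(\mathsf{WL}\log\mathsf W)$~\cite{bartlett2019}. At fixed confidence, Theorem~\ref{thm:main} gives
\[
n^*=O\bigl(B^4(K\,\mathsf{WL}\log\mathsf W)^{d/(d+2)}/\varepsilon^2\bigr).
\]
The corresponding bound in~\cite{le2026} is $O(B^4\,\mathsf{WL}\log\mathsf W/\varepsilon^2)$.
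\end{remark}

\subsection{Comparison With Independent Snapshots}
\label{sec:compare}

The next result treats all $N=2nm$ snapshots as independent, at an additive cost that does not depend on the complexity of the class. Write $L_n=\log(3dn)\ge1$.

\begin{proposition}[Snapshot Comparison]
\label{prop:compare}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:fleet} hold. Let $\cF$ be a class of measurable functions of a snapshot with $|f|\le M$. Then
\[
\E\sup_{f\in\cF}|(\hat P-P)f|\le16\,\Rad_N(\cF;P)+e_m,
\]
where the remainder $e_m$ has the following properties:
\begin{enumerate}
\item[(i)] $e_1=0$;
\item[(ii)] $e_m\le9M(12Km)^{d/4}/\sqrt n$;
\item[(iii)] if $Pf^2\le r^2$ on $\cF$, then $e_m\le r\sqrt{\chi/n}+3M\chi/n$, where $\chi=3(12KmL_n)^{d/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a finite signed measure $\mu$ write $\|\mu\|_\cF=\sup_{f\in\cF}|\mu f|$. For a finite measure $\Lambda$, let $\Pi(\Lambda)$ be a Poisson point process with intensity $\Lambda$, and let $\tPi(\Lambda)=\Pi(\Lambda)-\Lambda$. By Jensen's inequality, adding an independent centred random measure cannot decrease the expectation of $\|\cdot\|_\cF$. We use this several times.

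\emph{Step 1 (Conditional densities).} For $j\ge1$, let $\cG_j$ be the $\sigma$-field generated, over all $i\le n$, by
\[
(\theta_i,T_i),\qquad \bigl(W_i(u\bar T_{k_i})\bigr)_{0\le u\le j/(2m)},\qquad (U_{il},Y_{il})_{l\le j}.
\]
Let $\cG_0$ and $\cG_{-1}$ be trivial. The snapshots $Z_{il}$ with $l\le j$ are $\cG_j$-measurable.

Let $\nu_j$ be the product of counting measure on $\{0,\dots,J-1\}$, the uniform law on $I_j$, Lebesgue measure on $\R^d$, and the uniform law on the three marks. Given $\cG_{j-2}$, the snapshots $Z_{1j},\dots,Z_{nj}$ are independent and have densities $g_{1j},\dots,g_{nj}$ with respect to $\nu_j$. These random densities are i.i.d., and their mean $\rho_j$ is the density of $P_j$. For $j\le2$ we have $g_{ij}=\rho_j$. For $j\ge3$, independence of Wiener increments gives
\begin{equation}
\label{eq:density}
g_{ij}(k,u,x,y)=\ind\{k=k_i\}\,\gamma_v\bigl(x-x_{ij}(u)\bigr)\,q_i(u,y),\qquad
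v=\sigma^2\bar T_k\Bigl(u-\frac{j-2}{2m}\Bigr)\ge\frac{\sigma^2\bar T_k}{2m}.
\end{equation}
Here $\gamma_v$ is the centred Gaussian density with covariance $v$ times the identity, $q_i\le3$ is the conditional density of the mark, and
\[
x_{ij}(u)=D\bigl(\min\{u\bar T_{k_i}/T_i,1\};\theta_i\bigr)+\sigma W_i\bigl(\tfrac{j-2}{2m}\bar T_{k_i}\bigr).
\]
Put $\Xi_j=\sum_i\delta_{Z_{ij}}$. Let $\Lambda_j$ be the measure with density $\lambda_j=\sum_ig_{ij}$. Then
\begin{equation}
\label{eq:split}
N(\hat P-P)=\sum_j(\Xi_j-\Lambda_j)+\sum_j(\Lambda_j-nP_j).
\end{equation}

\emph{Step 2 (Poissonization of one block).} Let $Z_1,\dots,Z_n$ be independent with fixed laws $Q_1,\dots,Q_n$, and let $\Lambda=\sum_iQ_i$. Let $\Lambda'$ be a fixed finite measure and $\mu$ a fixed finite signed measure. With $a_0=(1-e^{-1})^{-1}<1.6$, we claim that
\begin{equation}
\label{eq:block}
\E\Bigl\|\mu+\sum_i\delta_{Z_i}-\Lambda\Bigr\|_\cF\le\E\bigl\|\mu+a_0\tPi(\Lambda')\bigr\|_\cF+2a_0M\,|(\Lambda-\Lambda')_+|,
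\end{equation}
where $|\cdot|$ denotes total mass.

Realize $\Pi(Q_i)$ as the first $N_i$ terms of an i.i.d.\ sequence with law $Q_i$ and first term $Z_i$. Here $N_i$ is an independent Poisson variable with mean one. Since $\Prob(N_i\ge1)=1-e^{-1}$ and $\E(N_i-1)_+=e^{-1}$,
\[
\E\bigl[\tPi(Q_i)f\bigm|Z_i\bigr]=(1-e^{-1})\bigl(f(Z_i)-Q_if\bigr).
\]
Do this independently for each $i$ and sum. By Jensen's inequality, the left side of~\eqref{eq:block} is at most $\E\|\mu+a_0\tPi(\Lambda)\|_\cF$.

Now split $\tPi(\Lambda)$ into the independent parts $\tPi(\Lambda\wedge\Lambda')$ and $\tPi((\Lambda-\Lambda')_+)$. The second part has expected norm at most $2M|(\Lambda-\Lambda')_+|$, and we remove it by the triangle inequality. Adding an independent $\tPi((\Lambda'-\Lambda)_+)$ to the first part produces $\tPi(\Lambda')$. This proves~\eqref{eq:block}.

\emph{Step 3 (Replacement of all blocks).} Let $\tPi_j=\tPi(2nP_j)$, $1\le j\le2m$, be independent of one another and of all earlier variables. Let $\mathcal I$ be the set of odd indices or the set of even indices. For $j\in\mathcal I$, apply~\eqref{eq:block} conditionally on $\cG_{j-2}$ and $(\tPi_l)_{l>j}$, with $\Lambda'=2nP_j$ and
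\[
\mu=\sum_{l\in\mathcal I,\ l<j}(\Xi_l-\Lambda_l)+a_0\sum_{l\in\mathcal I,\ l>j}\tPi_l .
\]
This $\mu$ is fixed under the conditioning, because $l\le j-2$ in the first sum. Take expectations and chain the inequalities from the largest $j$ to the smallest. The result is
\begin{equation}
\label{eq:parity}
\E\Bigl\|\sum_{j\in\mathcal I}(\Xi_j-\Lambda_j)\Bigr\|_\cF\le a_0\,\E\Bigl\|\sum_{j\in\mathcal I}\tPi_j\Bigr\|_\cF+2a_0M\sum_{j\in\mathcal I}\E\int(\lambda_j-2n\rho_j)_+\,d\nu_j .
\end{equation}

Add the remaining $\tPi_j$ to the Poisson sum, which gives $\tPi(2NP)$, and then subtract an independent copy. The difference has the law of $\sum_{l\le N'}\xi_l\delta_{Z'_l}$. Here $N'$ is Poisson with mean $4N$, the $Z'_l$ have law $P$, the $\xi_l$ are uniform signs, and all are independent. The sequence $s\mapsto\E\|\sum_{l\le s}\xi_l\delta_{Z'_l}\|_\cF$ is nondecreasing and subadditive. Therefore
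\[
\E\Bigl\|\sum_{j\in\mathcal I}\tPi_j\Bigr\|_\cF\le\E\Bigl(\frac{N'}N+1\Bigr)N\,\Rad_N(\cF;P)=5N\,\Rad_N(\cF;P).
\]
Sum~\eqref{eq:parity} over both parities and use~\eqref{eq:split} and $10a_0<16$. This gives the stated inequality with
\[
e_m=\frac{2a_0M}{N}\sum_{j\ge3}\E\int(\lambda_j-2n\rho_j)_+\,d\nu_j+\frac1N\,\E\Bigl\|\sum_{j\ge3}(\Lambda_j-nP_j)\Bigr\|_\cF .
\]
The indices $j\le2$ are absent because $\Lambda_j=nP_j$ for them. This proves (i).

\emph{Step 4 (Global bound on the remainder).} The measures $\Lambda_j$ and $nP_j$ have equal mass, so $\int(\lambda_j-2n\rho_j)_+d\nu_j\le\frac12\int|\lambda_j-n\rho_j|\,d\nu_j$. The densities $g_{ij}$ are i.i.d.\ with mean $\rho_j$, so $\E|\lambda_j-n\rho_j|\le(n\E g_{1j}^2)^{1/2}$ pointwise. Lemma~\ref{lem:gauss}(i) in Appendix~\ref{app:gauss} states that $\int(\E g_{1j}^2)^{1/2}d\nu_j\le3(12Km)^{d/4}$. Hence $e_m\le3(a_0+1)M(12Km)^{d/4}/\sqrt n$, which implies (ii).

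\emph{Step 5 (Local bound on the remainder).} Lemma~\ref{lem:gauss}(ii) provides a set $\Omega$ such that $P_j(\Omega^c)\le1/n$ and $\int_\Omega\E g_{1j}^2/\rho_j\,d\nu_j\le\chi$ for $j\ge3$. We use the convention $0/0=0$, noting that $g_{ij}(z)=0$ almost surely wherever $\rho_j(z)=0$. Put
\[
V_j=\int_\Omega\frac{(\lambda_j-n\rho_j)^2}{\rho_j}\,d\nu_j,\qquad\text{so that}\qquad\E V_j\le n\chi .
\]
Apply $(s-b)_+\le s^2/(4b)$ on $\Omega$, with $s=\lambda_j-n\rho_j$ and $b=n\rho_j$. Since $\E\Lambda_j(\Omega^c)\le1$, we get
\[
\E\int(\lambda_j-2n\rho_j)_+\,d\nu_j\le\chi/4+1.
\]
Next, $\sum_jP_jf^2\le2mr^2$, so the Cauchy--Schwarz inequality gives
\[
\Bigl\|\sum_{j\ge3}(\Lambda_j-nP_j)\Bigr\|_\cF\le r\Bigl(2m\sum_{j\ge3}V_j\Bigr)^{1/2}+M\sum_{j\ge3}(\Lambda_j+nP_j)(\Omega^c).
\]
The right side has expectation at most $2mr\sqrt{n\chi}+4mM$. Thus $e_m\le r\sqrt{\chi/n}+M(0.8\chi+5.2)/n$. Since $\chi\ge3$, this proves (iii).
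\end{proof}

\subsection{Matching Lower Bound}

Both branches of $p_*$ and both terms of $K$ are necessary. The examples use regular degradation curves, so they also satisfy the assumptions of~\cite{le2026} with Lipschitz constant $2$ in each channel.

\begin{theorem}[Lower Bound]
\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Let $d,p\ge1$, $\sigma,B>0$, $0<T_{\min}\le T_{\max}$ and $0<\delta\le\delta_0$. Then there are a fleet satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:fleet} and a finite class $\cH$ with $\Pdim(\cH)\le p$ such that, for every $n\ge1$,
\begin{equation}
\label{eq:lower}
\Prob\Biggl(\Delta_n(\cH)\ge cB^2\min\Biggl\{1,\sqrt{\frac{p_*/d^2+\log(1/\delta)}{n}}\Biggr\}\Biggr)>\delta .
\end{equation}
Every coordinate of every degradation curve in this fleet is nondecreasing and $2$-Lipschitz, and runs from $0$ to $1$.
\end{theorem}

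\begin{proof}
\emph{Step 1 (The fleet).} Let $\theta$ be uniform on $[-1,1]^d$. In channel $l$ set
\[
D_l(\tau;\theta)=\tau+\theta^{(l)}\min\{\tau,\tfrac13,1-\tau\}.
\]
All slopes lie in $[0,2]$. Fix an integer $1\le J'\le J$. Let $T$ be independent of $\theta$ and uniform on the values $T^{(k)}=2^kT_{\min}$, $0\le k<J'$. Call $[T^{(k)}/3,\,2T^{(k)}/3)$ \emph{window} $k$. The windows are disjoint. If $T=T^{(k)}$ and $t$ lies in window $k$, then
\begin{equation}
\label{eq:V}
V(t):=X(t)-(t/T^{(k)})\mathbf 1=\theta/3+\sigma W(t),\qquad \mathbf 1=(1,\dots,1).
\end{equation}

\emph{Step 2 (The class).} Put $A=(112d)^2$. Let $S\ge2$ be a power of two and let $m$ be an integer with
\begin{equation}
\label{eq:mcond}
m\ge A\,S^{2/d}\min\{1,\sigma^2T^{(J'-1)}\}.
\end{equation}
Divide each window into $m$ half-open slots of equal length. For each slot of window $k$, Lemma~\ref{lem:cells} in Appendix~\ref{app:cells} gives a partition of $\R^d$ into $S$ boxes. For at least half of the boxes, the fraction of the slot that $V$ spends in the box has variance at least $1/(10S)$, conditionally on $T=T^{(k)}$. Call these boxes \emph{good}.

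A slot of window $k$ and one of its boxes define a \emph{cell}
\[
\Gamma=\{(x,t):t\in\text{slot},\ x-(t/T^{(k)})\mathbf 1\in\text{box}\}.
\]
With $Q=J'S$ there are $mQ$ disjoint cells, and at least half of them come from good boxes. On window $k$ let $R^{(k)}(t)=\min\{T^{(k)}-t,B\}$. Let $\zeta_k(t)=1$ if $R^{(k)}(t)\le B/2$, and $\zeta_k(t)=-1$ otherwise. For $a\in\{0,1\}^{mQ}$ define
\[
h_a(x,t)=R^{(k)}(t)+a_\Gamma\,\zeta_k(t)B/2\qquad\text{on each cell $\Gamma$ of window $k$},
\]
and $h_a=0$ outside the windows. These functions take values in $[0,B]$. The class $\cH=\{h_a\}$ has $2^{mQ}$ members, so $\Pdim(\cH)\le mQ$.

\emph{Step 3 (Size of the deviation).} The cells are disjoint, so the loss is affine in $a$:
\[
\ell_i(h_a)=\ell_i(h_0)+\sum_\Gamma a_\Gamma G_{i\Gamma}.
\]
Here $|G_{i\Gamma}|$ is at most $B^2$ times the fraction of its life that unit $i$ spends in $\Gamma$. A unit that is alive in window $k$ has $T_i\ge T^{(k)}/3$. Hence
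\begin{equation}
\label{eq:Gbounds}
|G_{i\Gamma}|\le B^2/m,\qquad\sum_\Gamma|G_{i\Gamma}|\le B^2 .
\end{equation}
If $T_i=T^{(k)}$ and $\Gamma$ lies in window $k$, then $G_{i\Gamma}$ equals $B^2/(12m)$ times the fraction of the slot spent in the box. The event $T_i=T^{(k)}$ has probability $1/J'$. By the law of total variance, every good cell satisfies
\[
\Var(G_{i\Gamma})\ge\frac{B^4}{1440\,m^2Q}.
\]

Let $\Sigma_n$ be a sum of $n$ i.i.d.\ centred variables with absolute value at most $1$ and variance $v$. Then $\E\Sigma_n^4\le nv+3(nv)^2$, and H\"older's inequality gives
\[
\E|\Sigma_n|\ge\frac{(\E\Sigma_n^2)^{3/2}}{(\E\Sigma_n^4)^{1/2}}\ge\frac12\min\{nv,\sqrt{nv}\}.
\]
Put $\bar G_\Gamma=n^{-1}\sum_i(G_{i\Gamma}-\E G_{i\Gamma})$ and $\Psi=\sum_\Gamma|\bar G_\Gamma|$. Apply the last display to $m(G_{i\Gamma}-\E G_{i\Gamma})/(2B^2)$ and sum over the good cells. This gives
\[
\E\Psi\ge cB^2\min\{1,\sqrt{Q/n}\}.
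\]
By~\eqref{eq:Gbounds}, we also have $\Psi\le2B^2$ and $\E\Psi^2\le(mQ/n)\sum_\Gamma\E G_{1\Gamma}^2\le B^4Q/n$. So $\E\Psi^2\le C(\E\Psi)^2$.

The largest and smallest values of $a\mapsto\hR(h_a)-\cR(h_a)$ differ by exactly $\Psi$, so $\Delta_n(\cH)\ge\Psi/2$. The Paley--Zygmund inequality yields an absolute constant $c_1>0$ such that
\begin{equation}
\label{eq:Qlower}
\Prob\bigl(\Delta_n(\cH)\ge cB^2\min\{1,\sqrt{Q/n}\}\bigr)\ge c_1\qquad\text{for all }n\ge1.
\end{equation}

\emph{Step 4 (Choice of parameters).} Let $z=p_*/(8A)$ and suppose that $z\ge2$. By~\eqref{eq:pstar}, $z\le p/(8A)$ and $z^{1+2/d}\le Kp/(8A)$. There are three cases.
\begin{enumerate}
\item[(a)] If $K=1/(\sigma^2T_{\min})$, take $J'=1$. Let $S$ be the largest power of two not exceeding $z$, and let $m=\lceil AS^{2/d}/K\rceil$. Then $mQ\le z+Az^{1+2/d}/K\le p$.
\item[(b)] If $K=J^{2/d}$ and $z\ge2J$, take $J'=J$. Let $S$ be the largest power of two not exceeding $z/J$, and let $m=\lceil AS^{2/d}\rceil$. Then $mQ\le2Az^{1+2/d}/K\le p$.
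\item[(c)] If $K=J^{2/d}$ and $z<2J$, take $J'=\lfloor z/2\rfloor$, $S=2$ and $m=4A$. Then $mQ\le4Az\le p$.
\end{enumerate}
In each case~\eqref{eq:mcond} holds, $\Pdim(\cH)\le p$, and $Q\ge z/2=p_*/(16A)$.

\emph{Step 5 (The confidence term).} Take $J'=1$, so that $T=T_{\min}$ and $R(t)$ is deterministic. Consider one predictor $h$. It equals $R(t)+\zeta_0(t)B/2$ when $t$ is in window $0$ and $x_1>t/T_{\min}$, and it equals $R(t)$ otherwise. Then $\ell_i(h)=B^2F_i/12$, where $F_i$ is the fraction of the window during which the first coordinate of $V$ is positive for unit $i$.

By~\eqref{eq:V}, the variable $2F_i-1\in[-1,1]$ is symmetric. By the arcsine law, a scalar Wiener process is positive throughout an interval $[t,2t]$ with probability $1/4$. Also $\theta^{(1)}\ge0$ with probability $1/2$. Hence $\Prob(|2F_i-1|=1)\ge1/4$, and the variance $v$ of $2F_i-1$ is at least $1/4$.

A sum $\Sigma_b$ of $b\ge1$ independent copies therefore satisfies $\E\Sigma_b^4\le7(bv)^2$. Symmetry and the Paley--Zygmund inequality give
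\[
\Prob(\Sigma_b\ge\sqrt b/4)\ge9/224>e^{-4}.
\]
Suppose that $\delta\le e^{-4}$ and put $s=\min\{n,\lfloor\frac14\log(1/\delta)\rfloor\}\ge1$. Partition the units into $s$ groups, each of size at least $n/(2s)$. With probability greater than $e^{-4s}\ge\delta$, the last event occurs in every group, and then $\sum_i(2F_i-1)\ge\sqrt{ns/32}$. Thus
\begin{equation}
\label{eq:deltalower}
\Prob\bigl(\Delta_n(\{h\})\ge cB^2\min\{1,\sqrt{\log(1/\delta)/n}\}\bigr)>\delta .
\end{equation}

\emph{Step 6 (Combination).} Let $\delta_0=\min\{e^{-4},c_1/2\}$. If $p_*/(16A)\ge\log(1/\delta)$, then $z\ge2$, and we use~\eqref{eq:Qlower} with the parameters of Step~4. Otherwise we use~\eqref{eq:deltalower}. Since $A=(112d)^2$, either choice gives~\eqref{eq:lower}.
\end{proof}

Solving~\eqref{eq:main} and~\eqref{eq:lower} for $n$ gives the following.

\begin{corollary}[Exact Order of the Sample Complexity]
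\label{cor:exact}
Fix $d,p,\sigma,B,T_{\min},T_{\max}$. Let $\bar n$ be the supremum of $n^*(\varepsilon,\delta,\cH)$ over all fleets satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:fleet} and all classes with $\Pdim(\cH)\le p$. For $0<\varepsilon<cB^2$ and $0<\delta\le\delta_0$,
\[
c\,\frac{B^4}{\varepsilon^2}\Bigl(\frac{p_*}{d^2}+\log\frac1\delta\Bigr)\ \le\ \bar n\ \le\ C\,\frac{B^4}{\varepsilon^2}\Bigl(p_*+\log\frac1\delta\Bigr).
\]
\end{corollary}

\begin{remark}[The Role of Noise]
If $\sigma^2T_{\min}\le p^{-2/d}$, then $p_*=p$. A bound that ignores the noise must therefore be linear in $p$, even for regular degradation curves. For each fixed $\sigma>0$, linear growth ends at $p=K^{d/2}$.
\end{remark}

\subsection{Fast Rates}

The effective dimension also controls the excess risk. We use the $L^2$ form of the Bernstein condition, with the norm defined in~\eqref{eq:l2}.

\begin{definition}[Bernstein Condition]
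\label{def:bernstein}
The problem satisfies the Bernstein condition with constant $C_B\ge1$ if there is an $h^*\in\cH$ such that
\[
\|h-h^*\|^2\le C_B\bigl(\cR(h)-\cR(h^*)\bigr)\qquad\text{for all }h\in\cH.
\]
\end{definition}

By the Pythagorean inequality, this holds with $C_B=1$ if $\cH$ is convex and the minimal risk is attained. It also holds with $C_B=1$ if $\cH$ contains a minimizer of the risk over all measurable predictors. It implies the variance condition of~\cite{le2026} with exponent one.

\begin{theorem}[Sublinear Fast Rate]
\label{thm:fast}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:fleet} and the condition of Definition~\ref{def:bernstein} hold, and let $\Pdim(\cH)\le p$. With probability at least $1-\delta$, every $\hat h\in\cH$ with $\hR(\hat h)\le\hR(h^*)$ satisfies
\[
\cR(\hat h)-\cR(h^*)\le C\,C_BB^2\,\frac{p_*\log^2(3dn)+\log(1/\delta)}{n}.
\]
In particular, this holds for every empirical risk minimizer.
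\end{theorem}

\begin{proof}
\emph{Step 1 (Localization).} Write $\cE(h)=\cR(h)-\cR(h^*)$ and $q=p_*L_n^2\ge1$. For $\varrho\ge B^2/n$ let
\[
\Phi(\varrho)=\sup_{h:\,\cE(h)<\varrho}\bigl|\hR(h)-\hR(h^*)-\cE(h)\bigr|,\qquad
\cF_\varrho=\{f_h-f_{h^*}:\cE(h)<\varrho\}.
\]
The terms $b_i$ in~\eqref{eq:repr} cancel in differences, so $\E\Phi(\varrho)\le2\,\E\sup_{f\in\cF_\varrho}|(\hat P-P)f|$. By~\eqref{eq:l2}, each $f\in\cF_\varrho$ satisfies $|f|\le B^2$ and $Pf^2\le r^2$, where $r=\min\{B^2,B\sqrt{2C_B\varrho}\}$. Since $r\ge B^2/\sqrt n$, we have $\log(eB^2/r)\le L_n$.

The map $h\mapsto f_h$ is pointwise $2B$-Lipschitz, so $\cF_\varrho$ inherits the covering bound in (F1). By (F3),
\[
\Rad_N(\cF_\varrho;P)\le C\Bigl(r\sqrt{\frac{pL_n}{nm}}+\frac{B^2pL_n}{nm}\Bigr).
\]

\emph{Step 2 (Choice of $m$).} If $p<24p_*L_n$, take $m=1$, for which $e_m=0$. Otherwise take $m=\lfloor p/(12p_*L_n)\rfloor$. Then $12KmL_n\le Kp/p_*=p_*^{2/d}$, so $\chi\le3p_*$. In both cases $pL_n/m\le24q$. Proposition~\ref{prop:compare}(i) and (iii) give
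\[
\E\Phi(\varrho)\le C\bigl(B\sqrt{C_B\varrho q/n}+B^2q/n\bigr).
\]

\emph{Step 3 (Concentration).} The variables $\ell_i(h)-\ell_i(h^*)$ are i.i.d.\ across units and bounded by $B^2$ in absolute value. Their second moment is at most $4B^2\|h-h^*\|^2\le4B^2C_B\cE(h)$. By (F4), with probability at least $1-e^{-x}$,
\begin{equation}
\label{eq:local}
\Phi(\varrho)\le C_2\bigl(B\sqrt{C_B\varrho(q+x)/n}+B^2(q+x)/n\bigr),
\end{equation}
where $C_2$ is an absolute constant.

\emph{Step 4 (Peeling).} Let $\varrho_0=C_3C_BB^2(q+\log(1/\delta))/n$, with $C_3\ge1$ to be chosen. For each $l\ge1$ apply~\eqref{eq:local} with $\varrho_l=2^l\varrho_0$ and $x_l=\log(1/\delta)+l$. The failure probabilities sum to less than $\delta$. Since $q+x_l\le2^l(q+\log(1/\delta))$, outside the failure events we have
\[
\Phi(\varrho_l)\le C_2\bigl(C_3^{-1/2}+C_3^{-1}\bigr)\varrho_l<\varrho_l/2\qquad\text{for all }l\ge1,
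\]
provided $C_3$ is a large enough absolute constant. Suppose that $\cE(\hat h)\ge\varrho_0$. Then $\varrho_l/2\le\cE(\hat h)<\varrho_l$ for some $l\ge1$. The inequality $\hR(\hat h)\le\hR(h^*)$ forces $\Phi(\varrho_l)\ge\cE(\hat h)\ge\varrho_l/2$, a contradiction.
\end{proof}

\begin{remark}[The Rate $p/n$ Can Be Beaten]
Fix the fleet, $B$ and $C_B$, and take $p=n$. Integrating the tail in Theorem~\ref{thm:fast} gives expected excess risk $O(n^{-2/(d+2)}\log^2n)$, which tends to zero. Hence the order $\sigma^2p/n$ in~\cite[Theorem~5]{le2026} is not a lower bound on the excess risk in this model with a constant independent of $p$.
\end{remark}

\section{Numerical Illustration}
\label{sec:numerical}

Table~\ref{tab:exponents} evaluates the exponent for a scalar indicator and for the sensor counts considered in~\cite{le2026}. It shows how the effective dimension grows when the model is enlarged within the range $p\ge K^{d/2}$. The entries are computed from~\eqref{eq:pstar} and are not measurements.

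\begin{table}[ht]
\centering
\caption{Growth of the Effective Dimension With Model Complexity}
\label{tab:exponents}
\begin{tabular}{lcccc}
\toprule
\textbf{Setting} & $d$ & \textbf{Exponent of} $p$ & $p\to10p$ & $p\to100p$\\
\midrule
Scalar health indicator & 1 & $1/3$ & $2.2\times$ & $4.6\times$\\
Bearing & 2 & $1/2$ & $3.2\times$ & $10\times$\\
Battery & 6 & $3/4$ & $5.6\times$ & $32\times$\\
Turbofan & 21 & $21/23$ & $8.2\times$ & $67\times$\\
\midrule
Earlier bounds & any & $1$ & $10\times$ & $100\times$\\
\bottomrule
\end{tabular}
\end{table}

As an example, let $\sigma\sqrt{T_{\min}}=0.1$ and $T_{\max}<8T_{\min}$, so that $K=100$. The sublinear branch of $p_*$ begins at $p=10$ for $d=1$ and at $p=100$ for $d=2$. For $d=21$ it begins far beyond any practical model size. The gain therefore matters most when there are few independent noise sources.

\section{Discussion}
\label{sec:discussion}

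\subsection{Practical Guidelines}

\emph{Guideline 1 (Scale the test budget with $p_*$).} In the sublinear range, reducing the pseudo-dimension from $p$ to $p'$, for instance through physical constraints, multiplies the effective dimension by $(p'/p)^{d/(d+2)}$. A linear rule overstates both the cost of a larger model and the saving from a smaller one.

\emph{Guideline 2 (Count noise sources).} By Remark~\ref{rem:d}, a predictor that reads one scalar indicator obeying~\eqref{eq:model} has the exponent $1/3$, however many features are computed from its current value.

\emph{Guideline 3 (Record more densely for larger models).} Consider the risk estimate
\[
\frac2N\sum_{i,j}w_{ij}\bigl(h(X_i(t_{ij}),t_{ij})-R_i(t_{ij})\bigr)^2,
\]
which uses at most $2m$ readings per unit. Its expected uniform deviation also obeys~\eqref{eq:general}. To see this, condition additionally on the $U_{ij}$ in~\eqref{eq:repr}; the terms that replace $b_i$ are i.i.d.\ and lie in $[0,2B^2]$. Thus $O(p/p_*)$ readings per unit already achieve the rate $\sqrt{p_*/n}$.

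\subsection{Choice of Error Metric}

The bound~\eqref{eq:main} extends to any measurable loss $\varphi:[0,B]^2\to[0,LB]$ that is $L$-Lipschitz in the prediction, with $LB$ in place of $B^2$. This includes the absolute error and Lipschitz asymmetric scores.

To prove this, take as the mark a pair $(y,\varsigma)$. Here $y$ is uniform on $[0,B]$, and $\varsigma\in\{-1,1\}$ has conditional mean $w_{ij}\,\partial_1\varphi(y,R_i(t_{ij}))/L$. Put $f_h=\varsigma\,\ind\{y<h\}$. Its average over the mark is $w_{ij}(\varphi(h,R_i)-\varphi(0,R_i))/(LB)$, which gives the analogue of~\eqref{eq:repr}. The proof of Proposition~\ref{prop:compare} uses only that the mark is drawn from $(T_i,U_{ij})$ with fresh randomness and has density at most $3$ with respect to a fixed probability measure. Both properties still hold. The signs $\varsigma$ are absorbed by the Rademacher signs, so (F1), applied to the subgraphs, gives $\Rad_N(\{f_h\})\le C\sqrt{p/N}$. Steps 3 and 4 of the proof of Theorem~\ref{thm:main} then apply unchanged.

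\subsection{Limitations and Extensions}

\emph{Model.} The improvement uses the Wiener noise in~\eqref{eq:model} and its independence from the lifetime. It does not cover failure defined by first passage of the noisy signal. As in~\cite{le2026}, predictors read the current sensor value and the current time. Predictors that read the whole history are outside our results.

\emph{Constants.} We have not optimized the absolute constants. The improvement over~\eqref{eq:old} is in order of growth, and we do not claim smaller numerical values at present benchmark sizes. The two sides of Corollary~\ref{cor:exact} differ by a factor $O(d^2)$.

\emph{Scope of optimality.} Theorem~\ref{thm:lower} concerns uniform deviation in the worst case over fleets and classes. A particular degradation family may need fewer trajectories. We do not prove a lower bound matching Theorem~\ref{thm:fast}. Finally, more noise lowers the bound on the generalization gap, but it may raise the best achievable risk.

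\section{Conclusion}
\label{sec:conclusion}

Under degradation with Wiener noise and a fixed number of sensors, the worst-case number of complete trajectories needed for uniform accuracy has order
\[
\frac{B^4}{\varepsilon^2}\Bigl(\min\{p,(Kp)^{d/(d+2)}\}+\log\frac1\delta\Bigr).
\]
For the purpose of controlling model complexity, one trajectory is worth about $p/p_*$ independent readings, and this number grows with the model. The same effective dimension bounds the excess risk under a Bernstein condition. Natural next problems are noise-dependent failure times, predictors with memory, and the exact fast rate.

\appendix

\section{Gaussian Density Estimates}
\label{app:gauss}

\begin{lemma}
\label{lem:gauss}
The densities~\eqref{eq:density} satisfy the following for all $j\ge3$.
\begin{enumerate}
\item[(i)] $\int(\E g_{1j}^2)^{1/2}\,d\nu_j\le3(12Km)^{d/4}$.
\item[(ii)] There is a set $\Omega$, independent of $j$, with $P_j(\Omega^c)\le1/n$ and $\int_\Omega\E g_{1j}^2/\rho_j\,d\nu_j\le3(12KmL_n)^{d/2}$.
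\end{enumerate}
\end{lemma}

\begin{proof}
Put $s_k=\sigma\bar T_k^{1/2}$. By~\eqref{eq:pstar}, $J^{1/d}\le\sqrt K$ and $\sum_k1/s_k\le\sqrt K\sum_{k\ge0}2^{-(k+1)/2}\le2.5\sqrt K$. Minkowski's inequality gives, for every $\alpha>0$,
\begin{equation}
\label{eq:mink}
\sum_{k<J}(\alpha+1/s_k)^d\le\bigl((\alpha+2.5)\sqrt K\bigr)^d .
\end{equation}

(i) Fix $k$ with $\pi_k:=\Prob(k_1=k)>0$, and fix $u\in I_j$ and a mark $y$. Since $\gamma_v^2=(4\pi v)^{-d/2}\gamma_{v/2}$,
\[
\E g_{1j}(k,u,x,y)^2\le9\pi_k(4\pi v)^{-d/2}\phi(x).
\]
Here $\phi$ is the density of $D'+bG$, where $D'$ takes values in $[0,1]^d$, $G$ is an independent standard Gaussian vector, and $b^2=v/2+s_k^2(j-2)/(2m)\le s_k^2$.

Let $\psi(x)=\mathrm{dist}(x,[0,1]^d)^2/(4s_k^2)$. Then
\[
\int e^{-\psi}dx=(1+2\sqrt\pi s_k)^d,\qquad\int\phi\,e^{\psi}dx\le\E e^{|G|^2/4}=2^{d/2}.
\]
By the Cauchy--Schwarz inequality, $(\int\sqrt\phi\,dx)^2$ is at most the product of these two quantities. Using $v\ge s_k^2/(2m)$, we obtain
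\[
\Bigl(\int(\E g_{1j}^2)^{1/2}dx\Bigr)^2\le9\pi_k(m/\pi)^{d/2}\bigl(2\sqrt\pi+1/s_k\bigr)^d .
\]
Take square roots, average over $u$ and $y$, and sum over $k$. The Cauchy--Schwarz inequality, $\sum_k\pi_k=1$ and~\eqref{eq:mink} bound the result by $3\bigl(Km(2\sqrt\pi+2.5)^2/\pi\bigr)^{d/4}$. Finally, $(2\sqrt\pi+2.5)^2/\pi<12$.

(ii) Let $a=\sqrt{2L_n}$ and $\Omega=\{(k,u,x,y):x\in[-as_k,1+as_k]^d\}$. Given $(\theta_1,T_1,U_{1j})$, each noise coordinate is centred Gaussian with variance at most $s_{k_1}^2$. Hence $P_j(\Omega^c)\le2de^{-L_n}\le1/n$.

By~\eqref{eq:density}, $g_{1j}\le3(2\pi v)^{-d/2}\le3(m/(\pi s_k^2))^{d/2}$. Since $\rho_j=\E g_{1j}$, the same bound holds for $\E g_{1j}^2/\rho_j$. Therefore, by~\eqref{eq:mink},
\[
\int_\Omega\frac{\E g_{1j}^2}{\rho_j}\,d\nu_j\le3(m/\pi)^{d/2}\sum_{k<J}(2a+1/s_k)^d\le3\bigl(Km(2a+2.5)^2/\pi\bigr)^{d/2}.
\]
Since $L_n\ge1$, we have $(2a+2.5)^2/\pi\le12L_n$.
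\end{proof}

\section{Variance of Occupation Times}
\label{app:cells}

\begin{lemma}
\label{lem:cells}
Let $V(t)=\theta/3+\sigma W(t)$, where $\theta$ is uniform on $[-1,1]^d$ and independent of $W$. Let $T>0$ be fixed, let $S\ge2$ be a power of two, and let $m\ge(112d)^2S^{2/d}\min\{1,\sigma^2T\}$. Let $I=[t_0,t_0+T/(3m))$ with $t_0\ge T/3$. Then $\R^d$ can be partitioned into $S$ boxes, possibly unbounded, such that for at least $S/2$ of them the fraction of $I$ that $V$ spends in the box has variance at least $1/(10S)$.
\end{lemma}

\begin{proof}
Put $s=\sigma\sqrt T$. The coordinates of $V(t_0)$ are independent. Each has a density bounded by
\[
\min\bigl\{\tfrac32,(2\pi s^2/3)^{-1/2}\bigr\}\le\tfrac32\min\{1,1/s\}.
\]
Write $S=\prod_{l=1}^dq_l$, with powers of two $q_l\le2S^{1/d}$. Cut axis $l$ into $q_l$ intervals that are equally likely for $V_l(t_0)$. This gives $S$ boxes, each containing $V(t_0)$ with probability $1/S$.

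Let $\omega_l=\sup_{t\in I}|V_l(t)-V_l(t_0)|$. It is independent of $V(t_0)$, and Doob's inequality gives $\E\omega_l\le2s/\sqrt{3m}$. The path can leave its initial box only if some $V_l(t_0)$ lies within $\omega_l$ of a cut point. The probability of this is at most
\[
\sum_{l=1}^dq_l\cdot3\min\{1,1/s\}\cdot\frac{2s}{\sqrt{3m}}\le\frac{7dS^{1/d}\min\{s,1\}}{\sqrt m}\le\frac1{16}.
\]

For a box $b$, let $F_b$ be the fraction of $I$ spent in it, let $\mu_b=\E F_b$, and let $\alpha_b$ be the probability of staying in it throughout $I$. Then
\[
\alpha_b\le\min\{1/S,\mu_b\},\qquad\sum_b\mu_b=1,\qquad\sum_b\alpha_b\ge15/16.
\]
The nonnegative numbers $(1/S-\alpha_b)+(\mu_b-\alpha_b)$ thus sum to at most $1/8$. At least $S/2$ of them are at most $1/(4S)$. For each such box, $\alpha_b\ge3/(4S)$ and $\mu_b\le5/(4S)\le5/8$. Since $F_b=1$ with probability at least $\alpha_b$,
\[
\Var(F_b)\ge\alpha_b(1-\mu_b)^2\ge\frac{27}{256S}\ge\frac1{10S}.\qedhere
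\]
\end{proof}

\end{document}
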